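# Recycle Bounds and the Convergence of the P-formulation and the Split-Fraction-Formulation for the Generalized Pooling Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

When the pools of a generalized pooling problem (GPP) form recycle loops, the supplies do not bound the internal flows, yet the usual error estimates for McCormick relaxations grow with the flow bounds. This paper determines when such bounds are needed and how large they must be, assuming linear blending and finite supplies.

First, P-formulation needs none. The concentration error of a relaxed solution is at most the sum of the widths of the quality intervals at the splitters. Branch-and-bound therefore meets any positive quality tolerance within a number of nodes that is independent of the flow data.

Second, for pooling without treatment, branch-and-bound on the split-fraction formulation (with McCormick inequalities and concentration-range cuts) converges for all data on a network if and only if no recycle loop is both fed by two sources and joined to two products by disjoint routes.

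Third, every operating point can be replaced by one with the same external flows, and with concentrations within $\varepsilon$, in which no pool carries more than the total supply, plus the prescribed minimum flows, plus $O((n+1/r)\Lambda/\varepsilon)$. Here $n$ is the number of pools, $\Lambda$ the total component load and $r$ the smallest positive removal ratio. This order cannot be improved. The first and third results allow units with fixed removal ratios and fixed loads.

**Keywords:** Pooling problem, Recycle, Global optimization, P-formulation, Split fraction formulation, Water networks

## Introduction

In the generalized pooling problem (GPP) [1], raw materials are blended in pools that may feed one another. If some pools also add or remove components, the same model describes water-using and wastewater treatment networks [2, 3].

The network has sources, pools and demand nodes, and may contain directed cycles. One seeks the cheapest flows that respect flow limits and quality limits. We assume linear blending and conservation of total flow. Table 1 lists the symbols.

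**Table 1: List of symbols**

| Symbol | Meaning |
|---|---|
| $S, B, D, A, C$ | Sources, pools, demand nodes, arcs, components |
| $n, m, k$ | Numbers of pools, splitters (pools with at least two outlets) and components |
| $\beta_s, \beta_d$ | Unit cost and unit price |
| $\theta_{s,c}\in[0,1]$ | Source concentration |
| $\mu_s<\infty$, $T=\sum_s\mu_s>0$ | Supply limit and total supply |
| $\rho_{b,c}\in[0,1]$, $\ell_{b,c}\ge0$ | Fraction retained and load added at pool $b$ |
| $r$ | Least positive value of $1-\rho_{b,c}$, with $1/r=0$ if there is none |
| $\Lambda$ | Total load, $\sum_c(\sum_s\theta_{s,c}\mu_s+\sum_b\ell_{b,c})$ |
| $F_{ij}, F_b$ | Total flow on an arc and through a pool |
| $f_{ij,c}, f_{b,c}$ | Component flow on an arc and out of a pool |
| $p_{b,c}$, $x_{bj}$ | Pool concentration and split fraction |

P-formulation [4] describes a pool by its concentrations, and the split fraction formulation (SF-formulation) [5] describes it by the shares sent to its outlets. Both have stronger commodity-based variants [6, 7]. Dey et al. [8] and Jalilian and Kocuk [9] convexified single pools subject to given flow bounds.

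The evidence on which formulation to use is mixed. Karuppiah and Grossmann [2] preferred P-formulation for integrated water systems, expecting numerical trouble from the wide variable ranges of SF-formulation. Castro et al. [3] observed shorter solution times with SF-formulation. Cheng and Li [10] gave the first theoretical comparison. They proved that an enhanced P-formulation, P$^+$, is at least as strong as SF-formulation at a node with consistent bounds. Their result does not say whether, or how fast, either bound converges under branching.

Recycle makes this question delicate. Standard convergence theory [11] and general approximation schemes [12] assume bounded variables, and the McCormick error of a bilinear term is proportional to the product of the two interval widths [13]. In a loop, material may pass through a pool arbitrarily often and incur a relaxation error on every pass. The modeler must also choose a flow bound without knowing what it excludes.

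This paper addresses both difficulties. Theorem 1 shows that the errors of P-formulation do not accumulate around loops. Theorem 2 identifies the pooling networks on which SF-formulation can fail to converge. Theorem 3 gives an explicit flow bound, of optimal order, that is valid for every formulation up to a chosen quality tolerance. We know of no earlier results of these kinds for pooling networks with recycle.

Two tools have precedents elsewhere. The cut argument of Lemma 1 resembles one used by Hellman and Cover [14] for finite-memory tests, and Theorem 1 is related to O'Cinneide's perturbation bounds for Markov chains [15]. Lemma 2(a) is a flow version of Doob's upcrossing inequality [16].

The next section states the formulations. The following two sections compare them without flow bounds and derive the recycle bound. Examples and conclusions come last.

## Formulations

No arc enters a source, leaves a demand node or joins a pool to itself. Every pool is reachable from a source and has an outlet. Both formulations minimize $\sum\beta_sF_{sj}-\sum\beta_dF_{id}$ over $F,f\ge0$ subject to

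$$
\begin{aligned}
&F_b=\textstyle\sum_iF_{ib}=\sum_jF_{bj}, &&\text{(F-1)}\\
&\text{lower and upper bounds on the flow through each arc and node}, &&\text{(F-2)}\\
&f_{sj,c}=\theta_{s,c}F_{sj}, &&\text{(C-1)}\\
&f_{b,c}=\textstyle\sum_jf_{bj,c}=\rho_{b,c}\sum_if_{ib,c}+\ell_{b,c}, &&\text{(C-2)}\\
&\theta^L_{d,c}\textstyle\sum_iF_{id}\le\sum_if_{id,c}\le\theta^U_{d,c}\sum_iF_{id}. &&\text{(C-3)}
\end{aligned}
$$

Apart from the supply limits, the upper bounds in (F-2) may be infinite. P-formulation adds

$$
f_{bj,c}=F_{bj}\,p_{b,c}\quad\text{(P-1)},\qquad p_{b,c}\in[p^L_{b,c},p^U_{b,c}]\subseteq[0,1]\quad\text{(P-2)}.
$$

We speak of *pure pooling* when $\rho=1$, $\ell=0$, and (P-2) is the range of the source concentrations. This is the model of [10]. For pure pooling, SF-formulation adds instead

$$
\begin{aligned}
&f_{bj,c}=f_{b,c}\,x_{bj}, &&\text{(SF-1)}\\
&F_{bj}=F_b\,x_{bj}, &&\text{(SF-2)}\\
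&\textstyle\sum_jx_{bj}=1,\quad 0\le x_{bj}\le1, &&\text{(SF-3)}\\
&\theta^{\min}_{b,c}F_{bj}\le f_{bj,c}\le\theta^{\max}_{b,c}F_{bj}. &&\text{(SF-4)}
\end{aligned}
$$

The extremes in the range cuts (SF-4) are taken over the sources from which $b$ is reachable. These cuts are not in [10] and only strengthen the relaxation.

The relaxations (P-R) and (SF-R) on a box replace each equation $w=uv$ by the McCormick inequalities [17]:

$$
\begin{aligned}
uv-w&\le(u-u^L)(v-v^L), & uv-w&\le(u^U-u)(v^U-v),\\
w-uv&\le(u-u^L)(v^U-v), & w-uv&\le(u^U-u)(v-v^L).
\end{aligned}\tag{1}
$$

They are linear because $uv$ cancels. Those containing an infinite bound are omitted. If $u^L\ge0$ and $v$ is bounded, they imply

$$v^Lu\le w\le v^Uu.\tag{2}$$

A *tree* is obtained by finitely many splits of variable intervals, on any variables and at any points. Its *bound* is the least optimal value of the relaxations at its leaves.

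An arc is *used*, and a pool is *active*, if its flow is positive. The true concentrations for a flow $F$ solve

$$F_b\,p_{b,c}=\rho_{b,c}\sum_iF_{ib}\,p_{i,c}+\ell_{b,c},\qquad p_{s,c}=\theta_{s,c}.\tag{3}$$

An *operating point* is a pair $(F,p)\ge0$ satisfying (F-1), (F-2) and (3). It is *$\varepsilon$-feasible* if all concentrations at active pools, and at demand nodes that receive flow, are within $\varepsilon$ of their limits. We drop the index $c$ when a component is fixed.

One degenerate case needs a name. An *inert loop* for a component is a set of active pools that is strongly connected by used arcs, has no used arc entering or leaving it, and has $\rho=1$ throughout. On such a loop, (3) is solvable exactly when the loads vanish, and its solutions are the constants.

Every other active pool can be traced back along used arcs to a source or to a pool with $\rho<1$. Otherwise its ancestors would have no inflow, hence no outflow, and would form inert loops. On these other pools, the substochastic matrix $(\rho_bF_{ib}/F_b)$ therefore has spectral radius below one. So (3) has a unique solution there. It is nonnegative, and it is continuous in $F$ while the set of used arcs is fixed.

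## Strength of the Formulations without Flow Bounds

We begin with two consequences of the mass balance around a set of pools.

**Lemma 1.** *Fix a component and a flow $F\ge0$ satisfying (F-1). Let $\varphi_{ij}$ be real numbers, zero on unused arcs, with*

$$\sum_j\varphi_{bj}=\rho_b\sum_i\varphi_{ib},\qquad b\in B.\tag{4}$$

*Let $t>0$ and let $U$ be a nonempty set of active pools. Suppose that*

1. *each $b\in U$ has $\rho_b=1$ or $\sum_j\varphi_{bj}>0$;*
2. *$\varphi_{ij}>tF_{ij}$ on used arcs leaving $U$, and $\varphi_{ij}<tF_{ij}$ on used arcs entering $U$.*

*Then $U$ is a union of inert loops.*

*Proof.* By (4) and condition 1, each $b\in U$ has $\sum_i\varphi_{ib}\ge\sum_j\varphi_{bj}$, strictly if $\rho_b<1$. Summing over $U$, the total of $\varphi$ on entering arcs is at least its total on leaving arcs. The total flows entering and leaving $U$ are equal, so condition 2 forces both to be zero. Then the summed inequality is an equality, and $\rho=1$ on $U$. Finally, the support of a circulation is a disjoint union of strongly connected graphs. □

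**Lemma 2.** *Fix a component. Let $F,p\ge0$ satisfy (F-1) and (3), and put $\Lambda_c=\sum_{s,j}\theta_sF_{sj}+\sum_b\ell_b$. Then*

*(a) $\sum_iF_{ib}(p_b-p_i)^+\le\Lambda_c$ for every pool $b$;*

*(b) $\sum_{b:\rho_b<1}F_b\,p_b\le\Lambda_c/r$.*

*Proof.* (a) Let $b$ be active, put $t=p_b$, and let $U$ be the set of active pools with concentration at least $t$. Every stream leaving $U$ has concentration at least $t$. Since $\rho\le1$, summing (3) over $U$ gives

$$\sum_{(i,j)\text{ entering }U}F_{ij}(t-p_i)\le\sum_{j\in U}\ell_j.$$

Terms from pools are nonnegative, and for a source $t-\theta_s\ge(t-\theta_s)^+-\theta_s$. Hence the sum of $F_{ij}(t-p_i)^+$ over the entering arcs is at most $\Lambda_c$. These arcs include every used arc $(i,b)$ with $p_i<t$.

(b) Let $y_b=\sum_iF_{ib}p_i$. The overall balance gives $\sum_b(1-\rho_b)y_b\le\Lambda_c$. If $\rho_b<1$, then $F_bp_b=\rho_by_b+\ell_b\le(1/r-1)(1-\rho_b)y_b+\ell_b$. Summing proves the claim. □

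In a relaxed solution, the outlets of a pool may have different concentrations. The *spread* $\delta_{b,c}$ is the largest minus the smallest value of $f_{bj,c}/F_{bj}$ over the used outlets of $b$, and is zero if $b$ is inactive.

**Theorem 1.** *Let $F,f\ge0$ satisfy (F-1), (C-1) and (C-2), with $f=0$ on unused arcs. Then (3) has a solution $p^*\ge0$ for the same flow $F$ such that, on every used arc $(b,j)$ leaving a pool,*

$$\left|\frac{f_{bj,c}}{F_{bj}}-p^*_{b,c}\right|\le\sum_{b'\in B}\delta_{b',c}.$$

*For a feasible point of (P-R), the right side is at most the sum of $p^U_{b',c}-p^L_{b',c}$ over the splitters.*

*Proof.* Fix a component. By (C-2), the loads vanish at inactive pools and on inert loops, so (3) is solvable. On each inert loop, let $p^*$ be the value of $f_{ij}/F_{ij}$ on one of its used arcs.

The numbers $\varphi_{ij}=F_{ij}p_i^*-f_{ij}$ satisfy (4) and vanish on source arcs. For an active pool $b$, let $E_b$ be the smallest interval containing the ratios $\varphi_{bj}/F_{bj}$ of its used outlets. Its length is $\delta_b$.

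Suppose that some $t>0$ lies in no $E_b$ and that $U=\{b:E_b\subset(t,\infty)\}$ is nonempty. Then Lemma 1 applies, so $U$ contains an inert loop. But every inert loop has a pool with $0\in E_b$, a contradiction.

Hence the intervals $E_b$ cover all positive numbers below the largest ratio $\varphi_{bj}/F_{bj}$. That ratio is therefore at most $\sum_b\delta_b$. The same argument applies to $-\varphi$. The last statement follows from (2). □

Each splitter is charged once, however often material passes through it. This gives a termination guarantee that involves no flow data.

**Corollary 1.** *Let $m\ge1$ and $0<\varepsilon\le1$. Branch-and-bound on (P-R), branching only on quality variables, needs at most $(2m/\varepsilon)^{km}$ leaves to do one of the following: prove infeasibility, or return an $\varepsilon$-feasible operating point that costs no more than any feasible solution.*

*Proof.* Each feasible relaxation attains its optimum because supplies are finite. If all leaves are infeasible, so is the problem. Otherwise take an optimal solution at a leaf of least bound.

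If all its spreads are at most $\varepsilon/m$, return $(F,p^*)$. This point is $\varepsilon$-feasible by Theorem 1, since the error at a demand node is an average of arc errors. Otherwise bisect the interval of a variable $p_{b,c}$ with $\delta_{b,c}>\varepsilon/m$. By (2), that interval is longer than $\varepsilon/m$.

If a variable is bisected $q$ times along a branch, then $2^q<2m/\varepsilon$. Only $km$ variables are ever bisected. □

The proof also applies to P$^+$-formulation, whose relaxation contains all constraints of (P-R).

For the rest of this section we consider pure pooling. Let $v(\varepsilon)$ be the infimum of the cost over operating points that violate each inequality (C-3) by at most $\varepsilon$. A formulation *converges* on an instance if, for every $\varepsilon>0$, some tree has bound at least $v(\varepsilon)$. By Corollary 1, applied with tolerance $\min\{1,\varepsilon/T\}$, P-formulation always converges.

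A *recycle loop* is a strongly connected component $K$ of the network with at least two pools. It is *critical* if it is reachable from two sources and has paths to two different demand nodes that share no node outside $K$.

**Theorem 2.** *Consider pure pooling on a fixed network, with relaxation (SF-R).*

*(a) If there is no critical loop, SF-formulation converges for all data.*

*(b) If there is a critical loop $K$, there are $\varepsilon>0$ and a feasible one-component instance, with no upper flow bounds in $K$, such that $v(\varepsilon)>-2$ but every tree has bound $-2$. If the arcs of $K$ are given capacity $R$, every tree with bound above $-2$ has at least $\frac12\log_2R-O(1)$ leaves as $R\to\infty$.*

*(c) On any network, if all pool throughputs are bounded by $R\ge2$, a tree with $O((\log R)^{|A|})$ leaves has bound at least $v(\varepsilon)$. The constant depends only on the network, $T$ and $\varepsilon$.*

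*Proof.* We first derive an error formula for (a) and (c). Take a feasible point of (SF-R), a component and a demand node $d$. Consider a random walk that leaves an active pool $b$ along $(b,j)$ with probability $F_{bj}/F_b$. Let $h_j$ be the probability that the walk started at $j$ ends at $d$, with $h=0$ at inactive pools. For active $b$, put

$$e_{bj}=f_{bj}-f_bF_{bj}/F_b,\qquad\text{so that}\quad\sum_je_{bj}=0.$$

Summing $f_{ij}h_j$ over all arcs, once by heads and once by tails, gives

$$\sum_if_{id}=\sum_{s,j}\theta_sF_{sj}h_j+\sum_{b,j}e_{bj}(h_j-h_b).\tag{5}$$

The true component flows for $F$ satisfy (5) with $e=0$. So it suffices to make the last sum at most $\varepsilon$ in absolute value at every leaf. By (2) and (SF-4),

$$|e_{bj}|\le(x^U_{bj}-x^L_{bj})F_b.\tag{6}$$

*Part (a).* Let $b$ lie in a recycle loop $K$. If only one source reaches $K$, then $e_{bj}=0$ by (SF-4). Otherwise, by Menger's theorem, some node $w\notin K$ meets every path from $K$ to $D$. Then $h_j=h_b$ on every used outlet of $b$: both equal $h_w$, or both are zero if $b$ lies in an inert loop. In either case $b$ contributes nothing to the last sum in (5).

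A pool on no cycle has $F_b\le T$. By (6), split-fraction intervals of width at most $\varepsilon/(|A|T)$ suffice.

*Part (c).* Put $x_0=\varepsilon/(2|A|R)$ and $\eta=\varepsilon/(4nT)$. Partition each split fraction at the points $x_0(1+\eta)^q$, $q\ge0$, that lie in $(0,1)$. This gives $O(\log R)$ intervals per variable. By (2) and (6), $|e_{bj}|\le x_0R+\eta F_{bj}$.

The vector $h$ solves (3) on the reversed network, with load at most $T$. Lemma 2(a) and $\sum_jF_{bj}(h_j-h_b)=0$ give $\sum_jF_{bj}|h_j-h_b|\le2T$. The error in (5) is thus at most $|A|x_0R+2n\eta T=\varepsilon$.

*Part (b).* Choose paths into $K$ from two sources $s_0,s_1$. Choose paths $Q_1,Q_2$ from $K$ to different demand nodes $d_1,d_2$, disjoint outside $K$. Each path meets $K$ only at an endpoint. No node outside $K$ lies on both an incoming and an outgoing path, since such a node would belong to $K$.

Let $F^0$ send one unit along each of the four paths, joined up inside $K$. Let $Z$ be a circulation that is positive exactly on the arcs of $K$, and put $F(\lambda)=F^0+\lambda Z$.

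Let $(a,u)$ be the first arc of $Q_1$. Its split fraction is $1/(F^0_a+\lambda Z_a)$. The total share of the outflow of $a$ that leaves $K$ decreases with $\lambda$. So some arc $(a,g)$ inside $K$ also has a nonconstant split fraction. Both fractions are ratios of affine functions, and hence

$$x_{aj}(\lambda)=x_{aj}^\infty+\alpha_j/\lambda+O(\lambda^{-2}),\qquad\alpha_j\ne0,\quad j\in\{u,g\}.$$

Put $\alpha=\min\{|\alpha_u|,|\alpha_g|\}$ and $\gamma=\alpha Z_a/15$. Since $\alpha_u=1/Z_a$, we have $\gamma\le1/15$. The instance is as follows:

- The sources $s_0,s_1$ have concentrations $0,1$, cost zero and supply limit one.
- The nodes $d_1,d_2$ have price one and demand limit one.
- Node $d_1$ requires concentration at least $1/2+\gamma/4$.
- Every arc of $K$ has lower bound $15n/\gamma$.
- Arcs outside $K$ and the four paths have capacity zero.

The instance is feasible, using $s_1$ alone, and no relaxation has value below $-2$.

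First we bound $v(\gamma/10)$. At an operating point, Lemma 2(a) shows that the concentration rises by at most $\gamma/(15n)$ along each arc of $K$. It therefore varies by at most $\gamma/15$ over $K$. Suppose that the total delivery is at least $2-\gamma/4$. Then the mean delivered concentration is at most $1/(2-\gamma/4)\le1/2+\gamma/15$. So $d_1$ receives at least $7/8$ units at concentration at most $1/2+2\gamma/15$, and (C-3) is violated by at least $49\gamma/480>\gamma/10$. Hence $v(\gamma/10)\ge-2+\gamma/4$.

Next we construct points $z(\lambda)$ of cost $-2$. Use the flows $F(\lambda)$ and their split fractions, with fixed arbitrary fractions at inactive pools. Define the component flows by (C-1), (C-2) and (SF-1), except that

$$f_{au}=f_ax_{au}+\gamma,\qquad f_{ag}=f_ax_{ag}-\gamma.\tag{7}$$

The ratios $q_b=f_b/F_b$ solve the nonsingular system (3) with a modified constant term. Let $\|q\|$ be their largest absolute value on $K$. Dividing the equations on $K$ by $\lambda$ gives

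$$Z_bq_b-\sum_iZ_{ib}q_i=O\big((1+\|q\|)/\lambda\big).$$

As $K$ is strongly connected, the linear map on the left vanishes only on constant vectors. So $q$ varies over $K$ by $O((1+\|q\|)/\lambda)$. The balance around $K$ reads $q_a+q_{a'}+\gamma=1$, where $a'$ is the first node of $Q_2$. Together these facts give $q_b\to(1-\gamma)/2$ on $K$, and the concentration delivered to $d_1$ tends to $(1+\gamma)/2$. For large $\lambda$, the point $z(\lambda)$ therefore satisfies every constraint of SF-formulation except the two equations altered in (7).

Finally, suppose that a box contains $z(\lambda/2)$, $z(\lambda)$ and $z(2\lambda)$, with $\lambda$ large. Then $x_{au}(\lambda)$ and $x_{ag}(\lambda)$ are at least $\alpha/(3\lambda)$ from both ends of their intervals, and $f_a(\lambda)$ is at least $\lambda Z_a/5$ from both ends of its interval. For the two altered equations, every right side in (1) is at least $\alpha Z_a/15=\gamma$. Thus $z(\lambda)$ is feasible for (SF-R) on this box.

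All coordinates of $z(\lambda)$ are rational in $\lambda$, hence eventually monotone. So a leaf with bound above $-2$ contains at most two of the points $z(2^t)$ with $t$ a sufficiently large integer. The root box contains infinitely many of these points if there are no upper bounds in $K$, and $\log_2R-O(1)$ of them under capacity $R$. □

Theorem 2 gives a precise form to the concern about variable ranges in [2]. Under heavy recycle, the products are determined by ratios of very small split fractions, and SF-formulation must resolve each order of magnitude separately. Propagating bounds through the linear constraints and (SF-2) does not help, because the points $z(\lambda)$ satisfy those constraints.

## Bounds on the Recycle Flows

We return to the model with removal and loads, and ask how much recycle can ever be useful. Let $T_0$ be $T$ plus the sum of the lower bounds on pool throughputs and on pool-to-pool arcs.

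**Theorem 3.** *Let $\varepsilon>0$ and*

$$M>\frac{4(n+1/r)\Lambda}{\varepsilon}.$$

*For every operating point $(F,p)$ there is an operating point $(F',p')$, with the same used arcs, such that*

1. *$F'\le F$, with equality on all arcs incident to a source or a demand node;*
2. *$F'_b\le T_0+M$ for every pool $b$;*
3. *$|p'_{b,c}-p_{b,c}|\le\varepsilon$ for every active pool $b$ and every component $c$.*

The idea is to spend the allowed recycle on the arcs across which concentrations differ most. These differences depend on the new flow itself, so the flow is chosen as a fixed point.

*Proof.* **Step 1: the candidate flows.** Decompose $F$ into simple source-to-demand paths and simple cycles. For each lower bound on a pool or a pool-to-pool arc, mark just enough cycle flow through it to meet the bound together with the paths. On each cycle keep the largest amount marked. Let $F^0$ consist of the paths and these amounts.

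Then $F^0_b\le T_0$, and $Z=F-F^0$ is a nonnegative circulation on the pools. For every circulation $G$ with $0\le G\le Z$, the flow $F^0+G$ satisfies (F-1), (F-2) and property 1.

Choose $\tau\in(0,1)$ so small that $M'=M-\tau\max_bZ_b>4(n+1/r)\Lambda/\varepsilon$. Define the nonempty polytope

$$\mathcal G=\{G\text{ a circulation}:\ \tau Z\le G\le Z,\ \ G_b\le M\ \text{for all } b\}.$$

For $G\in\mathcal G$, the flow $F^0+G$ has the same used arcs as $F$ and satisfies property 2. Let $p(G)$ solve (3) for this flow and agree with $p$ on inert loops and inactive pools. Then $p(G)$ is continuous on $\mathcal G$.

**Step 2: the fixed point.** For an array $q\ge0$ of concentrations, give each pool-to-pool arc the weight

$$w_{ij}(q)=\sum_c(q_{j,c}-q_{i,c})^++\sum_{c:\ \rho_{j,c}<1}q_{j,c}.$$

Assign to each $G\in\mathcal G$ the set of maximizers over $\mathcal G$ of the linear function $\langle w(p)+w(p(G)),\cdot\rangle$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem [18], any such correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point. Call it $G^*$.

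Put $F'=F^0+G^*$, $p'=p(G^*)$ and $w=w(p)+w(p')$. Since $G^*\le F'\le F$, Lemma 2 applied to both operating points gives

$$\langle w,G^*\rangle\le\langle w(p),F\rangle+\langle w(p'),F'\rangle\le2(n+1/r)\Lambda.\tag{8}$$

**Step 3: walks on reduced arcs have small weight.** Call an arc *reduced* if $F'_{ij}<F_{ij}$. Since $F-F'$ is a circulation, the reduced arcs form node-disjoint strongly connected graphs, which we call *clusters*.

In each cluster choose a closed walk that passes through every pool at most twice. Let $W$ be the sum of the arc-count vectors of these walks. The circulation

$$G^W=\tau Z+\tfrac12M'W$$

has throughputs at most $M$ and satisfies $G^W\ge\tau Z$. It can exceed $Z$ only on reduced arcs, where $G^*<Z$. Hence $(1-s)G^*+sG^W\in\mathcal G$ for small $s>0$. Since $G^*$ maximizes $\langle w,\cdot\rangle$, we obtain $\langle w,G^W\rangle\le\langle w,G^*\rangle$. By (8), for every such choice of walks,

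$$\langle w,W\rangle\le\frac{4(n+1/r)\Lambda}{M'}\le\varepsilon.\tag{9}$$

**Step 4: the concentrations.** Fix a component and put $e=p-p'$. In each cluster $K$, let $z$ be a pool that maximizes $e$. Choose a pool $a\in K$ and an interval $E_K$ as follows.

- If $\rho=1$ throughout $K$, let $a$ minimize $e$ on $K$ and put $E_K=[e_a,e_z]$. Its length is $(p_z-p_a)+(p'_a-p'_z)$.
- Otherwise choose $a$ with $\rho_a<1$ and put $E_K=[0,p_z]$. Its length is $p_a+(p_z-p_a)$.

Take the closed walk formed by simple paths in $K$ from $a$ to $z$ and back, or a simple cycle through $a$ if $a=z$. The rises of $p$ along it sum to at least $p_z-p_a$, and those of $p'$ sum to at least $p'_a-p'_z$. In the second case, the arc entering $a$ has the additional weight $p_a$. So the weight of the walk is at least the length of $E_K$. By (9), the intervals $E_K$ have total length at most $\varepsilon$.

Suppose that $\max_be_b>\varepsilon$. Choose $t\in(0,\max_be_b)$ outside every $E_K$ and different from every $e_b$. Let $U=\{b:e_b>t\}$. A cluster of the first kind lies entirely inside or entirely outside $U$. A cluster of the second kind lies outside $U$, because $e_z\le p_z<t$. Thus no reduced arc enters or leaves $U$.

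The numbers $\varphi_{ij}=F_{ij}p_i-F'_{ij}p'_i$ satisfy (4). They equal $F_{ij}e_i$ on unreduced arcs, with $e=0$ at sources. This gives condition 2 of Lemma 1. A pool $b\in U$ with $\rho_b<1$ lies in no cluster, so $\sum_j\varphi_{bj}=F_be_b>0$. This gives condition 1.

By Lemma 1, $U$ consists of inert loops. But $e=0$ there, a contradiction. Hence $p-p'\le\varepsilon$. Exchanging the two operating points in this step gives $p'-p\le\varepsilon$. □

**Corollary 2.** *With $M$ as in Theorem 3, widen every quality limit by $\varepsilon$ and add the bounds $F_b\le T_0+M$. The optimal value of this bounded problem is a lower bound on the cost of every feasible solution of the original problem. Each of its feasible operating points is $\varepsilon$-feasible for the original problem.*

*Proof.* Apply Theorem 3 to a feasible solution. The cost is unchanged, and each concentration at an active pool or a demand node moves by at most $\varepsilon$. The second statement holds by definition. □

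For pure pooling with mass fractions as qualities, $\Lambda\le T$. If there are no minimum internal flows, the bound

$$F_b\le(1+5n/\varepsilon)\,T$$

is therefore sufficient, whatever the number of components. Theorem 2(c) then makes SF-formulation converge on the bounded problem. Since $F'\le F$, Corollary 2 also remains true with added costs that are nondecreasing in the arc flows, such as fixed pipe charges or concave treatment costs.

## Examples

**Example 1 (Theorem 1 is sharp).** A single source feeds a chain of $m$ splitters. Splitter $b$ passes on a fraction $\eta$ of its inflow with concentration raised by $(1-\eta)\delta_b$. It discharges the rest with concentration lowered by $\eta\delta_b$. All balances hold and the spreads are $\delta_b$. The true concentration is constant, so the last stream has error $(1-\eta)\sum_b\delta_b$. Letting $\eta\to0$ shows that the bound cannot be reduced even for acyclic networks.

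**Example 2 (the term $n\Lambda/\varepsilon$ is necessary).** Let $n\ge2$ and $0<\varepsilon\le1/8$. Pools $1,\dots,n$ form a path with arcs in both directions. Pool 1 receives exactly one unit at concentration 0, and pool $n$ exactly one unit at concentration 1. Each end pool delivers exactly one unit. The product of pool 1 must have concentration at least $1/2-\varepsilon$. Here $T_0=2$ and $\Lambda=1$.

The two arcs between pools $i$ and $i+1$ carry equal flows $R_i$. The balances give $R_i(p_{i+1}-p_i)=p_1$ and $p_1+p_n=1$. Thus $p_1=0$ if some $R_i=0$, and otherwise

$$p_1=\frac1{2+\sum_i1/R_i}.$$

The instance is feasible for large $R_i$. An $\varepsilon$-feasible point has $p_1\ge1/2-2\varepsilon$, which forces $\sum_i1/R_i\le16\varepsilon$. Some arc therefore carries at least $(n-1)/(16\varepsilon)$. In particular, capping internal flows at the total supply can exclude every nearly feasible point.

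**Example 3 (the term $\Lambda/(r\varepsilon)$ is necessary).** A pool receives exactly one unit at concentration 1 and delivers one unit. It also circulates a flow $R$ through a treatment pool with removal ratio $r$. Its concentration is $1/(1+rR)$. A product limit of $\varepsilon\le1/8$ can be met, but every $\varepsilon$-feasible point has $R\ge3/(8r\varepsilon)$. Together with Example 2, this shows that the order of $M$ in Theorem 3 is optimal.

**Example 4 (convex hulls of pools do not repair SF-formulation).** Two free sources, with concentrations 0 and 1 and supply limit one, feed pool 2. Pool 2 is joined in both directions to pools 1 and 3, with no limits on these flows. Pool 1 serves a product requiring concentration at least $3/4$, and pool 3 serves one requiring at most $1/4$. Each product has price one and demand limit one. Both products have the concentration of pool 2, so the optimal value is $-1$.

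P-formulation proves this with four leaves. If $p_1\le1/2$, the first product receives nothing. If $p_3\ge1/2$, the second receives nothing. In the remaining box, branch on $p_2$ at $1/2$. If $p_2\le1/2$, then (2) gives $f_{21}-f_{12}\le(F_{21}-F_{12})/2$, so the first product receives nothing. The other child is symmetric.

Now strengthen (SF-R) by imposing, for each pool, the convex hull of the solutions of (SF-1)–(SF-4) in the current box. Every tree still has bound $-2$.

To see this, deliver one unit of each product, and let pool 2 send flow $u$ at concentration $3/4$ to pool 1 and flow $u^2$ at concentration $1/4$ to pool 3. All balances hold, and pools 1 and 3 are exact. Some leaf contains these points, with their split fractions, for arbitrarily large $u$. Its intervals therefore admit all sufficiently large total and component outflows of pool 2, and all sufficiently small positive values of $x_{21}$.

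Consider two exact states of pool 2, with outlet flows

$$(2u-u^{1/2},\ u^{3/2})\qquad\text{and}\qquad(u^{1/2},\ 2u^2-u^{3/2}).$$

Choose their concentrations so that the average component outflows are $(3u/4,\ u^2/4)$. After division by $u$ and $u^2$, the matrix of these two linear equations tends to the identity. The concentrations therefore tend to $3/4$ and $1/4$. In both states all outflows tend to infinity and $x_{21}\to0$, so both lie in the box for large $u$. Their average gives a feasible point of the strengthened relaxation with cost $-2$.

## Concluding Remarks

Recycle separates the two formulations in a way that a comparison at one node does not reveal. Under linear blending and finite supplies, P-formulation meets any positive quality tolerance without bounds on internal flows (Theorem 1 and Corollary 1). For pure pooling, SF-formulation converges for all data exactly on the networks without a critical loop (Theorem 2). When flow bounds are wanted, an allowance of order $(n+1/r)\Lambda/\varepsilon$ above $T_0$ suffices for quality tolerance $\varepsilon$, and is sometimes necessary (Theorem 3 and Examples 2 and 3).

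These are worst-case results, and we report no solver experiments. With a finite capacity $R$, the penalty for SF-formulation is at most polylogarithmic in $R$, so the results are compatible with its good performance in [3]. Units that concentrate a component in one outlet, such as membranes, are outside the model, and it remains open whether similar bounds hold for them.

## Literature Cited

[1] C. Audet, J. Brimberg, P. Hansen, S. Le Digabel, N. Mladenović, Pooling problem: Alternate formulations and solution methods, Management Science 50 (2004) 761–776.

[2] R. Karuppiah, I. E. Grossmann, Global optimization for the synthesis of integrated water systems in chemical processes, Computers & Chemical Engineering 30 (2006) 650–673.

[3] P. M. Castro, H. A. Matos, A. Q. Novais, An efficient heuristic procedure for the optimal design of wastewater treatment systems, Resources, Conservation and Recycling 50 (2007) 158–185.

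[4] C. A. Haverly, Studies of the behavior of recursion for the pooling problem, ACM SIGMAP Bulletin 25 (1978) 19–28.

[5] I. Quesada, I. E. Grossmann, Global optimization of bilinear process networks with multicomponent flows, Computers & Chemical Engineering 19 (1995) 1219–1242.

[6] M. Alfaki, D. Haugland, A multi-commodity flow formulation for the generalized pooling problem, Journal of Global Optimization 56 (2013) 917–937.

[7] I. Lotero, F. Trespalacios, I. E. Grossmann, D. J. Papageorgiou, M.-S. Cheon, An MILP-MINLP decomposition method for the global optimization of a source based model of the multiperiod blending problem, Computers & Chemical Engineering 87 (2016) 13–35.

[8] S. S. Dey, B. Kocuk, A. Santana, A study of rank-one sets with linear side constraints and application to the pooling problem, arXiv:1902.00739.

[9] M. Jalilian, B. Kocuk, Improved rank-one-based relaxations and bound tightening techniques for the pooling problem, Optimization and Engineering (2025), arXiv:2306.10810.

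[10] X. Cheng, X. Li, On the P-formulation and the split-fraction-formulation for the generalized pooling problem, manuscript, Queen's University.

[11] R. Horst, H. Tuy, Global Optimization: Deterministic Approaches, 3rd ed., Springer, 1996.

[12] D. Bienstock, G. Muñoz, LP approximations to mixed-integer polynomial optimization problems, arXiv:1501.00288.

[13] B. Beach, R. Burlacu, A. Bärmann, L. Hager, R. Hildebrand, Enhancements of discretization approaches for non-convex mixed-integer quadratically constraint quadratic programming: Part II, arXiv:2302.01164.

[14] M. E. Hellman, T. M. Cover, Learning with finite memory, Annals of Mathematical Statistics 41 (1970) 765–782.

[15] C. A. O'Cinneide, Entrywise perturbation theory and error analysis for Markov chains, Numerische Mathematik 65 (1993) 109–120.

[16] J. L. Doob, Stochastic Processes, Wiley, 1953.

[17] G. P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I, Mathematical Programming 10 (1976) 147–175.

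[18] S. Kakutani, A generalization of Brouwer's fixed point theorem, Duke Mathematical Journal 8 (1941) 457–459.
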